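# Translating Nested Datatypes: A Quadratic Lower Bound for Lemma Schemas and a Linear Encoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decision procedure of Hakak et al. for nested datatypes adds quadratically many lemmas to its input. We show that better lemma schemas cannot avoid this. Fix any sound finite set of schemas over arrays, datatypes, uninterpreted functions, and linear arithmetic or nonlinear real arithmetic, to be instantiated with input terms of bounded depth. On inputs of size $n$, it needs $\Omega(n^2)$ instances if equalities may be added afterwards, and $\Omega(n^2/\log^2 n)$ instances to refute a single conjunction. Outside this format the blow-up disappears. Under the assumptions of the original procedure, we give a translation of linear size into arrays, datatypes and uninterpreted functions.

## 1 Introduction

Programs often keep values of a datatype in an array that is itself a field of that datatype. In the plain combination of the SMT theories of arrays and datatypes, such a value can be an entry of its own array. Hakak, Zohar, Reynolds, Barrett and Tinelli [1] defined the theory of *nested datatypes*, which forbids these cycles. They decide it by a translation into the plain combination, extended with uninterpreted functions.

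That translation adds a lemma for each pair of a store and an index, so its output is quadratic in the worst case. It also uses a constructor whose arity grows with the input. Datatypes without arrays need neither: Hojjat and Rümmer [2] translate each literal separately into a formula of constant size over uninterpreted functions and integers. We ask whether better lemmas could do the same for nested datatypes. The question also bears on incremental solving, which [1] leaves for future work.

Our contributions are:

1. A lower bound for every sound finite set of lemma schemas, however the instances are selected (Theorem 5). The schemas may use additional arrays, datatypes, uninterpreted functions and an ordered, strongly dependent theory such as linear arithmetic. The bound is $\Omega(n^2)$ when equalities arrive later, which is tight, and $\Omega(n^2/\log^2 n)$ for a single conjunction.
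2. As a consequence, the impossibility of a literal-by-literal translation into these theories (Corollary 6).
3. A translation of linear size, without arithmetic, under the assumptions of [1] (Theorem 10). It consists of a constant number of lemmas per literal and one formula that depends only on the size of the input.

These results concern the size of the formula given to the solver. We make no claim about running times.

**Informal overview:** One might summarize each array by a number and update that number at each store. A maximum cannot be updated when the largest entry is overwritten. A sum can be updated, but a read cannot check that its entry is among the summands. The lower bound shows that all such attempts fail, even those that attach auxiliary arrays and trees to each array.

We cut a cycle into three pieces and build a model that satisfies every lemma confined to one piece. The model starts from an array with infinitely many indiscernible entries and claims that it has one more, lying between two true entries. Arithmetic cannot detect the false claim, and the other theories can be adjusted to agree with it. Hiding the three pieces among many copies gives the bound.

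The linear translation instead lets the solver guess one sequence of stores that starts from an empty array and visits a copy of every input array. Along such a sequence, maxima can be certified at constant cost per step.

**Related work:** The closest results are the upper bounds of [1] and [2]. Instantiating a fixed set of axioms is the method of local theory extensions [3]. Lower bounds on instances of given axioms are studied as Herbrand complexity [4], and a quadratic bound for array interpolants appears in [5]. Our bound ranges over all choices of axioms and auxiliary symbols, and we know of no earlier lower bound for nested datatypes.

The proof uses weak equivalence of arrays [6], Shelah's strong dependence [7], and random intermediate destinations as in Valiant's routing [8]. Its gluing step is patterned on the independence theorem [9]. The linear translation checks the history of a priority queue, a task studied in [10], using Euler tours [11] and Cartesian trees [12].

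**Outline:** Section 2 fixes the theories. Section 3 presents the lower bound and Section 4 the linear translation. The proofs are in the appendix.

## 2 Preliminaries

We use many-sorted first-order logic with equality. A literal is *flat* if it has the form $x=f(\bar x)$, $P(\bar x)$ or $\neg P(\bar x)$, where $P$ may be equality. A *cube* is a conjunction of literals. The size of a formula is its number of symbols. We write $a[i]$ for $\mathrm{select}(a,i)$.

### 2.1 Nested Datatypes

An *NDT signature* [1] is the union of a datatypes signature and finitely many array signatures. Its other sorts are called uninterpreted. Index sorts must be uninterpreted, and every sort must be generated from uninterpreted sorts by constructors and array formation.

In the plain combination $T^{PNDT}$, datatype values are finite constructor trees and wrongly applied selectors are unconstrained. Arrays satisfy the read-over-write and extensionality axioms. The theory $T^{NDT}$ consists of those structures in which the relation "is a constructor argument or an array entry of" is well-founded.

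The *standard structure* $\mathcal N$ of $T^{NDT}$ interprets uninterpreted sorts as copies of $\mathbb N$. It generates the other sorts inductively, with almost constant functions as arrays.

A signature *has infinite element sorts* if every array element sort is infinite in $\mathcal N$. This follows from the stable infiniteness assumption of [1]. Indeed, if it fails, some element sort is a datatype built only from finite datatypes, and so is finite in every structure.

**Example 1.** The running example $\Sigma_{\mathrm{ndt}}$ of [1] has sorts $I$, $E$ and $A$, where $A$ is the sort of arrays from $I$ to $E$. The constructors are $\mathrm{emp}:E$ and $\mathrm c:I\times A\to E$, and the selectors of $\mathrm c$ are $\mathrm{id}$ and $\mathrm{chld}$. We abbreviate $\mathrm{chld}(u)[i]$ to $u\langle i\rangle$.

### 2.2 Target Theories

A complete theory is *strongly dependent* if, given a finite tuple $\bar u$ and infinitely many mutually indiscernible sequences, one of the sequences is indiscernible over $\bar u$ [7, 13]. We call a countable complete theory *tame* if it is strongly dependent and defines a linear order on each of its sorts.

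Theories of finite dp-rank are strongly dependent [13]. Hence linear integer arithmetic, linear and nonlinear real arithmetic, and mixed linear arithmetic are tame (see [14, §1]). As usual in theory combination, we identify an arithmetic theory with the class of all models of its first-order theory.

**Definition 2.** A *target theory* $T^+$ is a combination, sharing only sorts, of finitely many theories of arrays, a theory of datatypes, uninterpreted functions and predicates (EUF), and possibly a tame theory $B$. It has finitely many sorts and extends the plain combination over $\Sigma_{\mathrm{ndt}}$. As in SMT-LIB, array sorts, datatype sorts and sorts of $B$ are distinct, and no array sort is built from itself by array formation alone.

## 3 The Lower Bound

This section uses only the signature $\Sigma_{\mathrm{ndt}}$.

### 3.1 Lemma Schemas

**Definition 3.** A *lemma schema* is a quantifier-free formula of $T^+$ whose variables have sorts $I$, $E$ or $A$. An *instance over* $\phi$ replaces these variables by variables of $\phi$. A set $\Lambda$ of schemas is *sound* if every $T^{NDT}$-satisfiable flat cube, together with all instances over it, is $T^+$-satisfiable. A set $S$ of instances *refutes* $\phi$ if $\phi\wedge\bigwedge S$ is $T^+$-unsatisfiable.

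Fresh variables in a lemma are expressed by uninterpreted functions, and triggers by implications. Instantiation with $\Sigma_{\mathrm{ndt}}$-terms of depth at most $m$ is also covered. Let $\Lambda^m$ consist of all results of substituting such terms into $\Lambda$. If $\Lambda$ is finite, so is $\Lambda^m$ up to renaming. If $\Lambda$ is sound, so is $\Lambda^m$, because naming terms by new variables preserves satisfiability.

The lemmas of [1] copy $a[i]$ into a field of a constructor whose arity depends on the input. They are therefore not literally instances of a fixed schema. Replacing that constructor by an integer rank, in the manner of [2], gives the following version.

**Proposition 4.** The two schemas
$$\mathrm{is}_{\mathrm c}(x)\to \mathrm{rk}(\mathrm{chld}(x))<\mathrm{rk}(x),\qquad \mathrm{rk}(a[i])<\mathrm{rk}(a)$$
are sound. Their $O(n^2)$ instances over a $T^{NDT}$-unsatisfiable flat cube with $n$ variables refute it.

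These instances do not change when equalities between the variables are added, as happens in incremental solving and in theory combination. Our main result shows that no other schemas do essentially better.

**Theorem 5.** Let $\Lambda$ be a sound finite set of lemma schemas over a target theory $T^+$. There is $\varepsilon>0$ such that the following hold.

**(a)** For every $n$ there is a flat cube $\phi_n$ of size $O_\Lambda(n)$ with this property. Let $S$ be a set of instances over $\phi_n$. Suppose that $S$ refutes $\phi_n\wedge\delta$ for every conjunction $\delta$ of three equalities between variables of $\phi_n$ that makes it $T^{NDT}$-unsatisfiable. Then $|S|\ge\varepsilon n^2$.

**(b)** There are $T^{NDT}$-unsatisfiable flat cubes $\psi_n$ of size $O(n\log n)$, for $n$ a power of two, which depend on neither $T^+$ nor $\Lambda$. For all large $n$, every set of instances that refutes $\psi_n$ has at least $\varepsilon n^2$ members.

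Part (b) applies to lazy instantiation as well as to preprocessing.

Call a translation of flat cubes *literal-by-literal* if it works as follows. It replaces each variable by a tuple of variables, whose sorts depend only on the sort of that variable. It replaces each literal by a quantifier-free formula in these tuples and in fresh variables, which depends only on the symbol and polarity of the literal.

**Corollary 6.** No literal-by-literal translation from $T^{NDT}$ into a target theory preserves both satisfiability and unsatisfiability.

### 3.2 A Cycle in Three Pieces

The hard cubes are built from three *gadgets*:

$$\begin{aligned}
\alpha(x,y):\quad & y\langle \mathrm{id}(x)\rangle=x;\\
\beta(x,z):\quad & \mathrm{is}_{\mathrm c}(x)\ \wedge\ z\langle\mathrm{id}(x)\rangle=x\ \wedge\ x\langle\mathrm{id}(z)\rangle=z\langle\mathrm{id}(z)\rangle;\\
\gamma_L(y,z):\quad & a_0=\mathrm{chld}(y)\ \wedge\ \bigwedge_{l=1}^L\big(a_l=\mathrm{store}(a_{l-1},i_l,\mathrm{emp})\wedge z\langle i_l\rangle=\mathrm{emp}\big)\\
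&\wedge\ u=z\langle\mathrm{id}(z)\rangle\ \wedge\ \mathrm{is}_{\mathrm c}(u)\ \wedge\ u\langle p\rangle=\mathrm c(\mathrm{id}(y),a_L).
\end{aligned}$$

The variables $a_l,i_l,u,p$ are private to $\gamma_L$.

**Example 7.** The cube $\alpha\wedge\beta\wedge\gamma_L$ is $T^{NDT}$-unsatisfiable. Since $z\langle\mathrm{id}(x)\rangle=x\ne\mathrm{emp}$, no $i_l$ equals $\mathrm{id}(x)$. So $x$ survives the stores and is an entry of $a_L$. But $a_L$ is a field of an entry of $\mathrm{chld}(u)$, and $u$ is an entry of $\mathrm{chld}(x)$.

The core of the proof is that lemmas confined to one gadget miss this cycle.

**Lemma 8 (Triangle Lemma).** Let $\Lambda$ be sound and finite, and let $K\subseteq\mathcal N$ be finite. For all large $L$ there is a $T^+$-interpretation that satisfies $\alpha\wedge\beta\wedge\gamma_L$ and contains a copy of $K$ with the same flat literals. In it, every schema of $\Lambda$ holds whenever its arguments come from $K$ and the values of the variables of a single gadget.

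## 4 A Translation of Linear Size

Fix an NDT signature with infinite element sorts. A flat cube is *saturated* if, along with each literal $b=\mathrm{store}(a,i,y)$, it has literals $y'=a[i]$ and $y''=b[i]$. Saturating with fresh variables costs a constant factor. Let $\phi$ be saturated, and let $|\phi|$ count the occurrences of variables outside its equalities and disequalities between variables.

### 4.1 Numbers

For $N\ge1$, introduce a sort $\mathrm{Num}$ with constants $0,\dots,N$, and a function $\mathrm{below}$ from $\mathrm{Num}$ to arrays from $\mathrm{Num}$ to $\mathrm{Num}$. Assert $0\neq1$ and, for $0\le k\le N$,
$$\mathrm{below}(k)[k]=0,\qquad \mathrm{below}(k+1)=\mathrm{store}(\mathrm{below}(k),k,1).$$
Here $\mathrm{below}(N+1)$ stands for a new constant $\mathrm{all}$.

These literals make the constants distinct. The literal $\mathrm{all}[t]\ne\mathrm{below}(0)[t]$ holds exactly when $t$ is one of them, and we assert it for every term $t$ of sort $\mathrm{Num}$ in Sections 4.2 and 4.3. On such terms, $\mathrm{below}(t')[t]=1$ expresses $t<t'$. We may therefore use the order on $[0,N]$ freely.

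### 4.2 The Walk

For each array sort, with index sort $I$, introduce:

- functions $W,D$ from $\mathrm{Num}$ to arrays from $I$ to $\mathrm{Num}$;
- functions $\mathrm{mx},\mathrm{lo},\mathrm{hi}$ from $\mathrm{Num}$ to $\mathrm{Num}$;
- constants $j_\tau$ of sort $I$, and $v_\tau,\mu_\tau,\lambda_\tau,\rho_\tau$ of sort $\mathrm{Num}$.

Assert (W1)–(W3) for $1\le\tau\le N$ and (W4)–(W6) for $0\le\tau\le N$.

| | Formula |
|---|---|
| (W1) | $W(\tau)=\mathrm{store}(W(\tau-1),j_\tau,v_\tau)$ |
| (W2) | $D(\tau-1)=\mathrm{store}(D(\tau),j_\tau,\tau-1)\ \wedge\ D(N)[j_\tau]=N$ |
| (W3) | $\mathrm{lo}(\mu_\tau)\le\tau\ \wedge\ D(\tau)[j_\tau]\le\mathrm{hi}(\mu_\tau)\ \wedge\ v_\tau\le\mathrm{mx}(\mu_\tau)$ |
| (W4) | $\mathrm{lo}(\tau)\le\tau\le\mathrm{hi}(\tau)$ |
| (W5) | $\mathrm{lo}(\tau)=\tau\ \vee\ \big(\mathrm{lo}(\lambda_\tau)=\mathrm{lo}(\tau)\wedge\mathrm{hi}(\lambda_\tau)=\tau-1\wedge\mathrm{mx}(\tau)\le\mathrm{mx}(\lambda_\tau)\big)$ |
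| (W6) | $\mathrm{hi}(\tau)=\tau\ \vee\ \big(\mathrm{lo}(\rho_\tau)=\tau+1\wedge\mathrm{hi}(\rho_\tau)=\mathrm{hi}(\tau)\wedge\mathrm{mx}(\tau)\le\mathrm{mx}(\rho_\tau)\big)$ |

The second disjunct is omitted from (W5) for $\tau=0$ and from (W6) for $\tau=N$. Let $\mathrm{Walk}_N$ be the conjunction of everything asserted so far.

Intuitively, the entry written at time $\tau$ lives until time $D(\tau)[j_\tau]$, and (W4)–(W6) describe a Cartesian tree of $\mathrm{mx}$.

**Lemma 9.** In a model of $\mathrm{Walk}_N$, if $W(0)[i]=0$, then $W(\tau)[i]\le\mathrm{mx}(\tau)$ for all $\tau\in[0,N]$.

### 4.3 Lemmas and Correctness

Introduce a function $\mathrm{rk}$ from each input sort to $\mathrm{Num}$, and a function $\mathrm{pos}$ from each input array sort to $\mathrm{Num}$. Let $\mathrm{Loc}(\phi)$ be the conjunction of the following lemmas, where $s_{c,l}$ is the $l$-th selector of $c$.

| Literal of $\phi$ | Lemmas |
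|---|---|
| $x=c(y_1,\dots,y_m)$ | $\mathrm{rk}(y_l)<\mathrm{rk}(x)$ for each $l$ |
| $y=s_{c,l}(x)$ | $\mathrm{is}_c(x)\to\mathrm{rk}(y)<\mathrm{rk}(x)$ |
| $y=a[i]$ | $W(0)[i]=0,\quad W(\mathrm{pos}(a))[i]=\mathrm{rk}(y),\quad\mathrm{mx}(\mathrm{pos}(a))<\mathrm{rk}(a)$ |
| $b=\mathrm{store}(a,i,y)$ | $W(\mathrm{pos}(b))=\mathrm{store}(W(\mathrm{pos}(a)),i,\mathrm{rk}(y))$ |

**Theorem 10.** Let $\phi$ be a saturated flat cube over a fixed NDT signature with infinite element sorts, and let $N\ge\max(1,2|\phi|)$. Let $\delta$ be a Boolean combination of equalities and testers on the variables of $\phi$. Then $\phi\wedge\delta$ is $T^{NDT}$-satisfiable iff
$$\phi\wedge\delta\wedge\mathrm{Loc}(\phi)\wedge\mathrm{Walk}_N$$
is satisfiable in the plain combination of arrays, datatypes and EUF. The two added conjuncts have size $O(N)$.

Naming subterms brings any quantifier-free formula into the form $\phi\wedge\delta$, so the translation is linear on all of them. It can also be maintained incrementally. New literals only extend $\mathrm{Loc}$, and $\mathrm{Walk}_N$ is replaced by $\mathrm{Walk}_{2N}$ when $N$ becomes too small. The total size of all assertions stays linear.

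There is no conflict with Theorem 5, since $\mathrm{Walk}_N$ does not consist of instances of a fixed finite set of schemas.

## 5 Conclusion

For lemma schemas over the target theories of Definition 2, the quadratic cost of nested datatypes is unavoidable, up to a factor $\log^2 n$ in the case of a single cube. One auxiliary formula that depends only on the input size brings the cost down to linear.

We do not know whether the logarithmic factor can be removed. Our lower bound does not cover nonlinear integer arithmetic, constant arrays or pointwise maps in the target theory. We have not implemented the linear translation.

# Appendix

Appendix A proves the Triangle Lemma, Appendix B the lower bounds, and Appendix C the upper bounds. We use two general facts.

The first is *Neumann's lemma* [15]. If no coordinate of a tuple is algebraic over a set, then its type over that set has, in an elementary extension, a realization that avoids any given finite set.

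**Lemma 11.** Work in a datatypes structure or in $\mathcal N$. Consider finitely many terms built from:

- variables of infinite sorts, called *leaves*;
- names for distinct elements of the datatypes' element sorts (in $\mathcal N$, of the uninterpreted sorts);
- constructors;
- in $\mathcal N$ only, *patterns*. A pattern denotes the array with given subterms at finitely many named indices and a leaf at all other indices. The leaf determines the list of indices.

Then the leaves can be given values so that distinct terms have distinct values.

*Proof.* Choose the leaves independently and uniformly from large finite sets. A leaf cannot equal a term that properly contains it, by well-foundedness. It equals any other subterm with small probability. So for some choice, no leaf has the value of another subterm. The claim follows by induction on terms, since constructors are free and patterns with different leaves differ at almost all indices. ∎

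## A Proof of the Triangle Lemma

**Roadmap.** We build a nonstandard model in which the schemas hold (A.1) and study how its definably closed sets intersect (A.2). We take one finite piece for each gadget (A.3), and position the piece for $\alpha$ so that it closes the cycle (A.4). Finally, we glue the pieces into a $T^+$-structure (A.5).

### A.1 An Array with Indiscernible Entries

Apply soundness to the cube of all flat literals that hold among any finitely many elements of $\mathcal N$. By compactness, there is a structure that satisfies all first-order sentences valid in $T^+$, contains $\mathcal N$ as a substructure over $\Sigma_{\mathrm{ndt}}$, and satisfies the schemas on tuples from $\mathcal N$.

Expand it with constants for the elements of $\mathcal N$, predicates that *mark* these elements, and Skolem functions. In every model of the resulting theory, the schemas hold on marked tuples, and marked elements are closed under the operations of $\Sigma_{\mathrm{ndt}}$. Types and definable closure $\mathrm{dcl}$ refer to this theory unless $B$ is mentioned. Because of the Skolem functions, algebraic elements are definable.

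In $\mathcal N$, define $\xi_n=\mathrm c(2n,b_n)$ recursively. For finite $S\subseteq\mathbb N$, let $a_S$ hold $\xi_l$ at index $2l$ for $l\in S$, and $\mathrm{emp}$ elsewhere. The array $b_n$ holds $\xi_l$ at index $2l$ for $l<n$. At its first $2^n$ odd indices it lists the values $\mathrm c(0,a_S)$ for $S\subseteq\{0,\dots,n-1\}$. Elsewhere it holds $\mathrm{emp}$.

By Ramsey's theorem and compactness, some model has an indiscernible sequence $(e_s)_{s\in\mathbb R}$ with the following property. Its increasing tuples satisfy every formula that holds of all tuples $(\xi_{n_1},\dots,\xi_{n_d})$ with $n_1>\dots>n_d$. In particular, for $s<t$,
$$\mathrm{is}_{\mathrm c}(e_s),\qquad e_s\langle\mathrm{id}(e_t)\rangle=e_t,\qquad e_t\langle\mathrm{id}(e_s)\rangle=\mathrm{emp}.\tag{1}$$

An elementary extension $\mathcal M$ contains a marked array $a$ with three properties. Here $a_k$ is obtained from $a$ by storing $\mathrm{emp}$ at $\mathrm{id}(e_1),\dots,\mathrm{id}(e_k)$.

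- **(A1)** $a[\mathrm{id}(e_k)]=e_k$ for all integers $k\ge1$.
- **(A2)** If $k\geq 1$ is an integer and $k<t<k+1$, then $e_t\langle p\rangle=\mathrm c(0,a_k)$ for some marked $p$.
- **(A3)** The type over $a$ of a tuple of $e$'s is unchanged by order-preserving permutations of $\mathbb R$ that fix every integer.

Indeed, take the array that holds $e_k$ at $\mathrm{id}(e_k)$ for $1\le k\le m$, and $\mathrm{emp}$ elsewhere. It is definable from $e_1,\dots,e_m$. For large $m$ it satisfies any given finite part of these requirements, so compactness applies.

Let $\mathcal M^*\succeq\mathcal M$ be an ultrapower by a nonprincipal ultrafilter on $\mathbb N$. For $-1<s<1$, let $e^*_s$ be the class of the sequence $(e_{k+s})_k$. The $e$'s followed by the $e^*$'s form an indiscernible sequence.

Consider a statement about $a$ and finitely many $e$'s and $e^*$'s. A *small move* changes one non-integer subscript without reaching an integer or another subscript of the statement. By (A3) and Łoś's theorem, small moves preserve truth.

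### A.2 Intersections

Partition the irrationals into dense sets $D_1$ and $D_2$, and put
$$\begin{aligned}
C&=\mathrm{dcl}(e_s:s\in\mathbb Q), & X&=\mathrm{dcl}(C,a),\\
Y&=\mathrm{dcl}(C,e^*_s:s\in D_1\cup\{0\}), & Z&=\mathrm{dcl}(C,e^*_s:s\in D_2),\\
Y'&=\mathrm{dcl}(C,e_s:s\in D_1), & Z'&=\mathrm{dcl}(C,e_s:s\in D_2).
\end{aligned}$$
We write $XY$ for $\mathrm{dcl}(X\cup Y)$, and so on.

For a function definable over $C$, a subscript is *large* if it exceeds the subscripts of the parameters. An increasing tuple $\bar t$ *matches* an increasing tuple $\bar s$ from $(-1,1)$ if, for each $l$, either $t_l\in D_1$ and $s_l\in D_1\cup\{0\}$, or $t_l,s_l\in D_2$.

Write $b\sim b'$ if the arrays $b$ and $b'$ differ at finitely many indices. Each case of this is witnessed by a formula that bounds the number of differences.

**Lemma 12.** Let $\approx$ be $=$ or $\sim$, and let $Q$ be a class of $\approx$.

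1. If $Q$ meets $X$ and one of $YZ$, $Y'Z'$, then it meets $C$.
2. If $Q$ meets $XY$ and $YZ$, then it meets $Y$.
3. If $Q$ meets $Y$ and $Z$, then it meets $C$.
4. Let $g$ be definable over $C$, and let $\bar t$ be large and match $\bar s$. If the class of $g(e_{\bar t})$ meets $XZ'$, then the class of $g(e^*_{\bar s})$ meets $Z$.

*Proof.* (1) By Łoś's theorem, the case of $YZ$ reduces to that of $Y'Z'$. There, small moves make all subscripts rational.

(2) Small moves take the subscripts in $D_2$ into $D_1$. They do not affect the element of $XY$.

(3) Let $g(e^*_{\bar s})\in Q$ with $g$ definable over $C$ and $\bar s$ in $D_2$. Since $Q$ meets $Y$, a small move of any coordinate keeps the value in $Q$. By indiscernibility, every change of one coordinate in a large increasing tuple preserves the class of the value. Any two such tuples, starred or not, are connected by such changes. So the value at a large rational tuple lies in $Q\cap C$.

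(4) Small moves of the coordinates in $D_1$ give a tuple $\bar t'$ in $D_2$ with $g(e_{\bar t'})\approx g(e_{\bar t})$. Choose $\bar s'$ in $D_2$ so that $(\bar s,\bar s')$ has the order type of $(\bar t,\bar t')$. Then $g(e^*_{\bar s'})\approx g(e^*_{\bar s})$ by indiscernibility. ∎

For each $\sim$-class that meets one of
$$C,\quad X,\quad Y,\quad Z,\quad XY,\quad YZ,$$
choose a representative in the first of these sets that it meets. Write $\mathrm{rep}(b)$ for the representative of the class of $b$. By Lemma 12(1)–(3), each of the six sets is closed under $\mathrm{rep}$.

The *deviation* of $b$ is the finite set of pairs $(i,b[i])$ with $b[i]\ne\mathrm{rep}(b)[i]$. Call a set *closed* if, with each array $b$, it contains $\mathrm{rep}(b)$, and contains $i$, $b[i]$ and $\mathrm{rep}(b)[i]$ for each index $i$ in the deviation.

These last elements are definable from $b$ and $\mathrm{rep}(b)$, and their sorts are proper constituents of the array sort. So every finite subset of one of the six sets has a finite closure inside that set.

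### A.3 Three Pieces

Given values for the variables of a gadget, its *footprint* is the following finite set. It contains $K$, the values of all terms of the gadget, and the values of all terms of the schemas when their arguments come from $K$ and the given values.

Fix $r'<0<r$ in $D_2\cap(-1,1)$, and put
$$x^*=e^*_0,\qquad y=\mathrm c(0,a),\qquad z^*=\mathrm c(\mathrm{id}(e^*_r),\mathrm{chld}(e^*_{r'})).$$
Then $\alpha(x^*,y)$ holds by (A1) and Łoś's theorem, and $\beta(x^*,z^*)$ holds by (1).

**The piece for $\alpha$.** Let $R\subseteq XY$ be a finite closed set that contains the footprint of $\alpha(x^*,y)$ and all elements of finite sorts. The latter lie in $C$.

**The piece for $\beta$.** Let $V^*\subseteq YZ$ be a finite closed set that contains $R\cap Y$ and the footprint of $\beta(x^*,z^*)$. Write its elements as $g(e^*_{\bar s})$, with $g$ definable over $C$ and one common increasing tuple $\bar s$ from $D_1\cup\{0\}\cup D_2$. For elements of $Y$, let $g$ use only the coordinates in $D_1\cup\{0\}$. For elements of $Z$, let it use only those in $D_2$. For elements of $C$, let it use none.

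Nothing so far depends on $L$. Let $L$ be large for all these functions, and at least the bound $L_0$ of Section A.4. Choose $\bar t$ in $(L,L+1)$ matching $\bar s$, and define
$$\sigma\big(g(e^*_{\bar s})\big)=g(e_{\bar t}),\qquad V=\sigma(V^*)\subseteq Y'Z'.$$
The map $\sigma$ is elementary and fixes $V^*\cap C$. It sends $V^*\cap Z$ into $Z'$. Put $x=\sigma(x^*)$ and $z=\sigma(z^*)$. Then $V$ contains the footprint of $\beta(x,z)$.

**The piece for $\gamma_L$.** By (1) and (A2), $\gamma_L(y,z)$ holds in $\mathcal M$ with $i_l=\mathrm{id}(e_l)$. The values of all its variables can be taken marked and in $XZ'$.

Choose a second system of representatives $\mathrm{rep}'$ as follows:

- on classes that meet $V$, put $\mathrm{rep}'(\sigma v)=\sigma(\mathrm{rep}(v))$;
- on classes that meet $R\cap X$, use $\mathrm{rep}$;
- on other classes that meet $XZ'$, use any member in $XZ'$.

The first two clauses agree. Suppose $b\in R\cap X$ and $b\sim\sigma v$. By Lemma 12(1), $\mathrm{rep}(b)$ lies in $R\cap C\subseteq V^*$, so $\sigma$ fixes it. Hence $v\sim\mathrm{rep}(b)$, and $\sigma(\mathrm{rep}(v))=\mathrm{rep}(b)$.

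By Lemma 12(4), $XZ'$ is closed under $\mathrm{rep}'$. Let $U\subseteq XZ'$ be a finite set, closed with respect to $\mathrm{rep}'$, that contains $R\cap X$ and the footprint of $\gamma_L(y,z)$. Note that $V$ is also closed with respect to $\mathrm{rep}'$.

### A.4 Positioning the First Piece

The next lemma is our only use of strong dependence.

**Lemma 13.** Let $\bar u$ be a finite tuple of elements of $\mathcal M$ in the sorts of $B$. Let $h$ be a function, definable over $C$, whose values are finite tuples in the sorts of $B$. Then there is $L_0$ such that the $B$-type of $(\bar u,h(e_{\bar t}))$ is the same for all increasing $\bar t$ above $L_0$.

*Proof.* Otherwise, above every bound there are two tuples that give different types. By comparing both with a third tuple above them, we may assume that one lies wholly above the other. Extend them to an infinite sequence of tuples, each wholly above the previous one, inside a bounded interval. Then repeat the construction above that interval.

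This gives infinitely many sequences in disjoint intervals of large subscripts. Their images under $h$ are mutually indiscernible, and none is indiscernible over $\bar u$ in $B$. This contradicts strong dependence. ∎

Let $\bar u$ list the elements of $R\cap X$ in the sorts of $B$, and let $h(e^*_{\bar s})$ list those of $V^*$. Let $d$ be the length of $\bar s$. We obtain $L_0$ by applying Lemma 13 to the function that lists the values of $h$ on all $d$-element subtuples of a $(d+1)$-tuple. In particular, by Łoś's theorem,
$$(\bar u,h(e^*_{\bar s}))\ \text{ and }\ (\bar u,h(e_{\bar t}))\ \text{ have the same $B$-type.}\tag{2}$$

Define $\pi$ on $R$ to be the identity on $R\cap X$ and $\sigma$ on $R\cap Y$. These agree on $X\cap Y=C$. The remaining elements of $R$ are to be sent injectively to *new* points outside $U\cup V$. Outside the sorts of $B$, we simply take new symbols.

**Lemma 14.** In the sorts of $B$, the new points can be chosen in an elementary extension of the $B$-reduct of $\mathcal M$ so that $\pi$ preserves $B$-types.

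*Proof.* Let $\bar w$ list the elements of $R\setminus(X\cup Y)$ in the sorts of $B$. Extend the $B$-elementary map given by (2) to $\bar w$. By Lemma 12(2), $\bar w$ avoids $V^*$, so its image avoids $V$.

Since $B$ is ordered, a coordinate that is not $B$-definable from $(\bar u,h(e^*_{\bar s}))$ is not algebraic over that tuple in $B$. By Neumann's lemma, we can keep the images of all such coordinates outside $U$.

It remains to consider a coordinate $w=f(\bar u,h(e^*_{\bar s}))$ with $f$ definable in $B$. For increasing $\bar q$ above $L_0$, put $H(\bar q)=f(\bar u,h(e_{\bar q}))$. The image of $w$ is $H(\bar t)$. By the choice of $L_0$, whether changing the $l$-th coordinate of $\bar q$ changes $H$ depends only on $l$.

Suppose that $H(\bar t)\in U\subseteq XZ'$. Then a small move of a coordinate $t_l\in D_1$ does not change $H(\bar t)$. Since $w\in XY$, a small move of a coordinate $s_l\in D_2$ does not change $w$. By Łoś's theorem, $H$ does not depend on these coordinates either.

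Thus $H$ is constant. Its value equals $w$ by Łoś's theorem, and lies in $X$ because $\bar q$ can be rational. This contradicts $w\notin X$. ∎

Call the elements of $U\cup V$ *old* points. For $v\in R$ with $\pi v$ old, we have
$$\pi v\in XZ'\ \Rightarrow\ v\in X,\qquad\qquad \pi v\in Y'Z'\ \Rightarrow\ v\in Y.\tag{3}$$
Indeed, $v$ lies in $X\cup Y$. If $v\in Y$ and $\sigma v\in XZ'$, then $v\in C$ by Lemma 12(4) and (3). If $v\in X\cap Y'Z'$, then $v\in C$ by Lemma 12(1). It also follows that $\pi$ is injective.

### A.5 Gluing

The *points* are the elements of $U\cup V\cup\pi(R)$. The *facts* are the flat literals of $T^+$ true among elements of $U$, those true among elements of $V$, and the $\pi$-images of those true among elements of $R$.

It suffices to find a $T^+$-structure in which the points are distinct elements and all facts hold. Each gadget and its schema instances are true in its own piece, and that piece contains their footprint. Moreover, $\pi x^*=x$ and $\pi y=y$. So such a structure satisfies Lemma 8.

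Assign to each sort its cardinality in $\mathcal M$ if that is finite, and $\aleph_0$ otherwise. We build a structure with these cardinalities for each component theory separately. The components share only sorts, so they can then be identified along bijections that respect the points.

**Uninterpreted symbols.** No two facts give different values to one symbol on the same arguments. Facts from $U$ and $V$ agree because both are true in $\mathcal M$.

Suppose a fact from $R$ has the same arguments, after applying $\pi$, as a fact from $U$. By (3), its arguments lie in $X$. Hence so does its value, and its image is true in $\mathcal M$. For a fact from $V$, the arguments and the value lie in $Y$, and the image is true because $\sigma$ is elementary.

This handles EUF and wrongly applied selectors. It also shows that the facts about $\mathrm{select}$ are single-valued.

**The theory $B$.** Its facts hold in the model from Lemma 14. Take a countable elementary substructure that contains the points.

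**Datatypes.** An old point has its top constructor from $\mathcal M$, and its *known* arguments are those that are old points. A new point $\pi v$ has the top constructor of $v$, and its known arguments are the images of those in $R$. All facts about constructors, testers and correctly applied selectors agree with these data. Arguments of finite sorts are always known.

Known arguments of old points are old. So a cycle of known arguments would consist only of old points or only of new ones. Both are impossible, because $\mathcal M$ and $\mathcal M^*$ satisfy the acyclicity axioms of datatypes.

Two distinct points cannot have the same constructor and the same arguments, all known. This is clear if both are old or both are new. Suppose one is a new point $\pi v$ and the other lies in $U$. The common arguments then lie in $XZ'$. By (3), the arguments of $v$ lie in $X$, so $v\in X$, a contradiction. The case of $V$ is the same, with $Y$ in place of $X$.

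Now unfold each point into a term. Use names for points of element sorts, and a separate leaf for each unknown argument. By the last two paragraphs, the terms are finite and pairwise distinct. Lemma 11 gives them distinct values in the datatypes structure generated by element sorts of the assigned cardinalities.

The datatype sorts also have the assigned cardinalities. Both there and in $\mathcal M$, a sort is infinite iff it reaches a recursive sort or an infinite element sort through constructor arguments. Otherwise its size is a fixed polynomial in the sizes of the element sorts.

**Arrays.** Give each old array point its representative and deviation with respect to $\mathrm{rep}'$. Give $\pi v$ the images of the representative and deviation of $v$. The two definitions agree when $\pi v$ is old, by the choice of $\mathrm{rep}'$. The argument just given for constructors shows that a point is determined by its representative and deviation.

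Interpret an array sort as the almost constant functions between sets of the assigned cardinalities that contain the index and element points. This set has the assigned cardinality, by extensionality in $\mathcal M$. For a representative $m$, let $F_m(i)=v$ if $v=m[i]$ is a fact, and let $F_m$ take a fixed default value elsewhere.

If the sort has several representatives, then its index sort is infinite and its element sort has at least two elements, since otherwise all its arrays are $\sim$-equivalent. In that case, change each $F_m$ to a second value at one index that is private to $m$ and is not a point.

Interpret each array point as $F_m$ overwritten by its deviation, where $m$ is its representative. Points with different representatives differ at a private index. The pieces are closed, so at each index of a deviation there is a fact that gives $F_m$ a different value. The deviation can therefore be recovered from the function, and distinct points get distinct functions.

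Consider a fact $v=b[i]$. Either $(i,v)$ is in the deviation of $b$, or $v=m[i]$ is a fact of the same piece. In both cases it holds. For a fact $b'=\mathrm{store}(b,i,v)$, the points $b$ and $b'$ have the same representative, their deviations agree outside $i$, and $v=b'[i]$ is a fact. So it holds too.

This completes the proof of Lemma 8. ∎

## B Proofs of the Lower Bounds

We write the hard cubes with nested terms, of depth at most an absolute constant $m$, and flatten them at the end. An instance of $\Lambda$ over the flattened cube amounts to an instance of $\Lambda^m$ over the original variables. We may therefore replace $\Lambda$ by $\Lambda^m$ and ignore flattening. Let $d\ge2$ bound the number of variables in a schema, and put $\varepsilon=1/\binom d2$.

Each gadget has a *default solution* in $\mathcal N$. Let $e$ be the array that is constantly $\mathrm{emp}$.

- For $\alpha$, take $x=\mathrm{emp}$ and $y=\mathrm c(0,e)$.
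- For $\beta$, take $x=\xi_1$ and $z=\mathrm c(0,b_2)$.
- For $\gamma_L$, take these $y$ and $z$, with $a_l=e$, $i_l=4$, $u=\xi_0$ and $p=1$.

Let $K$ contain the values of all terms in these solutions, together with $0$, $1$ and $\mathrm c(1,e)$. This set does not depend on $L$. For large $L$, let $\mathcal A$ be the interpretation given by Lemma 8. We call the values of the gadgets' variables in $\mathcal A$ the *triangle values*.

### B.1 Proof of Theorem 5(a)

Fix a large $L$. Let $\phi_n$ consist of $n$ copies of each gadget, on disjoint variables. Choose one copy of each gadget uniformly and independently. Let $\delta$ equate the two $x$'s, the two $y$'s and the two $z$'s of the chosen copies. By Example 7, $\phi_n\wedge\delta$ is $T^{NDT}$-unsatisfiable.

Give the chosen copies the triangle values, and all other copies their default solutions. This satisfies $\phi_n\wedge\delta$ in $\mathcal A$. By Lemma 8, an instance can fail only if it has variables from two chosen copies. This has probability at most $\binom d2/n^2$.

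If $|S|<\varepsilon n^2$, some choice satisfies all of $S$, and then $S$ does not refute $\phi_n\wedge\delta$. ∎

### B.2 Proof of Theorem 5(b)

**The cube.** Let $n=2^k$ and $L=k$. We replace $\delta$ by switching networks. Fix variables $o$ of sort $I$ and $a^\circ$ of sort $A$. The term
$$\mathrm{ite}(p,u,v):=\mathrm{store}(\mathrm{store}(a^\circ,p,v),o,u)[p]$$
equals $u$ if $p=o$, and $v$ otherwise.

A *key* $\kappa$ is a tuple of $k$ index variables. We read it as the vector in $\{0,1\}^k$ whose $l$-th bit is $1$ iff $\kappa_l=o$. A *bus* is a family of variables of sort $E$, called *wires*, indexed by $\{0,1\}^k$.

A *shift by* $\kappa$ consists of buses $u^0,\dots,u^k$ and the literals
$$u^l_w=\mathrm{ite}(\kappa_l,\ u^{l-1}_{w\oplus\mathbf 1_l},\ u^{l-1}_w),$$
where $\mathbf 1_l$ is the $l$-th unit vector. It moves the value on wire $w$ of $u^0$ to wire $w\oplus\kappa$ of $u^k$.

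There is a key $\kappa_G$ for each gadget $G$, and a key $\omega_v$ for each *letter* $v\in\{x,y,z\}$. The cube $\psi_n$ has three kinds of parts.

1. For each letter $v$, shared by gadgets $G$ and $G'$, there are buses $v^G$ and $v^{G'}$. They are joined by four consecutive shifts, by $\omega_v$, $\kappa_G$, $\kappa_{G'}$ and $\omega_v$ in this order.
2. For each gadget $G$ there is a bus $f^G$. It is obtained by a shift by $\kappa_G$ from a bus whose wire $0$ is asserted to have $\mathrm{id}$ equal to $o$.
3. For each $G$ and $w\in\{0,1\}^k$ there is a copy of $G$ on fresh variables. For each of its two letters $v$, its variable $v_{G,w}$ satisfies $v_{G,w}=\mathrm{ite}(\mathrm{id}(f^G_w),v^G_w,v_{G,w})$.

The size is $O(nk)$. In any model, parts 2 and 3 tie copy number $\kappa_G$ of $G$ to the wires numbered $\kappa_G$. Part 1 gives $v^G_{\kappa_G}=v^{G'}_{\kappa_{G'}}$. So these three copies form the cube of Example 7, and $\psi_n$ is $T^{NDT}$-unsatisfiable.

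**A random assignment.** Choose the six keys uniformly and independently, using $o=0$, $a^\circ=e$ and key variables in $\{0,1\}$. Give copy $\kappa_G$ of $G$ the triangle values, and all other copies their default solutions.

In part 1, put the triangle value of $v$ on wire $\kappa_G$ of $v^G$ and $\mathrm{emp}$ on its other wires. In part 2, start with $\mathrm c(0,e)$ on wire $0$ and $\mathrm c(1,e)$ on the others. Propagate these values through the shifts. This satisfies $\psi_n$ in $\mathcal A$.

Call a variable *active* if it is in a chosen copy or is a wire that carries a triangle value. All other variables have values in $K$. Each variable of a copy or of part 1 is active with probability $1/n$.

**Counting.** Give each such variable a *home*. For a variable of a copy, this is its gadget. For a wire of letter $v$, it is $G'$ if the wire is in the last shift, and $G$ otherwise. Wires of part 1 and the variables $v_{G,w}$ *have letter* $v$. Private variables have no letter.

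Call two variables *distant* if they have different homes and no common letter. Distant variables are active independently, for the following reason.

- Suppose one is a wire of letter $v$ outside the first and last shifts. The active position on its bus is $\omega_v$ plus a function of $\kappa_G$ and $\kappa_{G'}$. The activity of the other variable does not depend on $\omega_v$.
- Otherwise, the activity of each depends only on the key of its home and the key of its letter, if it has one. These two sets of keys are disjoint.

Suppose an instance has no two distant active variables. Then its active variables all have the same home or all have the same letter. In both cases their values belong to a single gadget, so the instance holds by Lemma 8.

Hence each instance fails with probability at most $\binom d2/n^2$, and fewer than $\varepsilon n^2$ instances cannot refute $\psi_n$. ∎

### B.3 Proof of Corollary 6

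Suppose there is such a translation, with formulas $\theta_\ell$. Extend its target theory by a copy of $\Sigma_{\mathrm{ndt}}$ on new sorts. Add uninterpreted functions $\bar h$ for the tuple that replaces a variable, and $\bar s_\ell$ for the fresh variables of $\theta_\ell$. Take the schemas
$$\ell(\bar x)\to\theta_\ell(\bar h(\bar x),\bar s_\ell(\bar x)).$$

They are sound. Given a $T^{NDT}$-model of a cube, form the cube of all flat literals true of the values of its variables, with one variable per value. Its translation is satisfiable, and a model of that translation supplies $\bar h$ and $\bar s_\ell$.

The translation of $\psi_n$ is unsatisfiable, so one instance per literal refutes $\psi_n$. This is $O(n\log n)$ instances, contrary to Theorem 5(b). ∎

## C Proofs of the Upper Bounds

### C.1 A Criterion for Satisfiability

Let $\phi$ be saturated, and let $\mathcal A$ be a $T^{PNDT}$-interpretation that satisfies it. In this section, *points* are the values of the variables of $\phi$.

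Each store literal joins two array points by a link, labelled with the value of its index. For a connected component $\kappa$, let $J(\kappa)$ be the set of indices at which $\phi$ reads a member of $\kappa$. By saturation, $J(\kappa)$ contains all labels of $\kappa$.

We observe:

(∗) If $b\in\kappa$ and $i\in J(\kappa)$, then links with labels other than $i$ lead from $b$ to an array that $\phi$ reads at $i$. In particular, $b[i]$ is a point.

To see this, follow a path from $b$ to an array that is read at $i$. Stop just before the first link labelled $i$, if there is one, and use saturation.

The *dependency graph* has the following edges on points:

- $b\to b[i]$, for $b\in\kappa$ and $i\in J(\kappa)$;
- $x^{\mathcal A}\to y^{\mathcal A}$, if $\phi$ contains $x=c(\dots,y,\dots)$, or contains $y=s_{c,l}(x)$ and $x^{\mathcal A}$ is built by $c$.

**Lemma 15.** Suppose the signature has infinite element sorts and the dependency graph is acyclic. Then $\phi$ has a $T^{NDT}$-model in which its variables satisfy the same equalities and testers as in $\mathcal A$.

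*Proof.* Under the hypothesis, the finite sorts of $\mathcal N$ are datatypes built only from finite datatypes. They therefore have the same values in $\mathcal A$.

Assign terms to points by recursion along the graph. Points of uninterpreted sorts get distinct names. A datatype point gets its top constructor, applied to the following terms: for an argument that it has an edge to, the term of that argument; for any other argument of finite sort, the argument itself; and otherwise a separate leaf. An array $b\in\kappa$ gets the pattern with the term of $b[i]$ at each $i\in J(\kappa)$, and a leaf $\ell_\kappa$ elsewhere.

By induction, distinct points get distinct terms. For arrays, note that different components have different leaves. Distinct members of one component differ at a label, by extensionality.

Lemma 11 now maps the points injectively into $\mathcal N$. By construction, this preserves top constructors and all literals of $\phi$ except those with wrongly applied selectors. By injectivity we can redefine those selectors as needed, which does not affect well-foundedness. ∎

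**Proof of Proposition 4.** In a $T^{NDT}$-model, the finitely many values to which the instances apply $\mathrm{rk}$ can be numbered consistently with the well-founded relation. So the schemas are sound.

Conversely, take a model of a cube and of all instances over it, and saturate the cube. Every edge of the dependency graph decreases $\mathrm{rk}$ or ends in a point of sort $I$, which has no outgoing edges. So Lemma 15 applies. ∎

### C.2 Completeness of the Linear Translation

**Proof of Lemma 9.** By (W4)–(W6) and induction on $\mathrm{hi}(\tau)-\mathrm{lo}(\tau)$, we have $\mathrm{mx}(\tau)\le\mathrm{mx}(\theta)$ for all $\theta\in[\mathrm{lo}(\tau),\mathrm{hi}(\tau)]$.

If $i$ is not written by time $\tau$, then $W(\tau)[i]=0$. Otherwise, let $\theta\le\tau$ be the time of its last write. By (W2), $D(\theta)[j_\theta]$ is the time just before the next write to $i$, or $N$ if there is none. So it is at least $\tau$. By (W3), $\tau\in[\mathrm{lo}(\mu_\theta),\mathrm{hi}(\mu_\theta)]$, and
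$$W(\tau)[i]=v_\theta\le\mathrm{mx}(\mu_\theta)\le\mathrm{mx}(\tau).\qquad ∎$$

Now take a model of the translated formula in Theorem 10. We show that every edge of the dependency graph decreases $\mathrm{rk}$. For datatype edges, this is asserted in $\mathrm{Loc}(\phi)$.

Consider an edge $b\to b[i]$. By (∗) and the lemmas for stores and reads, $W(\mathrm{pos}(b))[i]=\mathrm{rk}(b[i])$ and $W(0)[i]=0$. By saturation, $\phi$ reads $b$ at some index, so $\mathrm{mx}(\mathrm{pos}(b))<\mathrm{rk}(b)$. Lemma 9 gives $\mathrm{rk}(b[i])<\mathrm{rk}(b)$.

By Lemma 15, $\phi\wedge\delta$ is $T^{NDT}$-satisfiable.

### C.3 Soundness of the Linear Translation

Take a $T^{NDT}$-model of $\phi\wedge\delta$. Its dependency graph is acyclic. Interpret $\mathrm{Num}$ as $[0,N]$, and let $\mathrm{below}(k)$ be the characteristic function of $[0,k-1]$. At most $|\phi|$ points are values of the variable occurrences counted by $|\phi|$. Give them ranks in $[1,|\phi|]$ that decrease along edges.

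The *shadow* of $b\in\kappa$ is the array that holds $\mathrm{rk}(b[i])$ at each $i\in J(\kappa)$, and $0$ elsewhere. The shadows of two linked arrays differ by the corresponding store.

For each array sort, start from the array that is constantly $0$. Treat in turn each component $\kappa$ with $J(\kappa)\neq\emptyset$:

1. Build the shadow of one member with $|J(\kappa)|$ stores.
2. Visit all shadows by traversing each link of a spanning tree twice.
3. Return to the zero array with $|J(\kappa)|$ stores.

The total number of steps is at most twice the number of reads and stores in $\phi$, hence at most $N$. Pad the sequence with writes of $0$. This defines $W$, $j_\tau$ and $v_\tau$. Define $D$ by (W2), starting from the array that is constantly $N$.

Let $\mathrm{pos}(b)$ be a time at which the shadow of $b$ is visited, and let $\mathrm{mx}(\tau)$ be the largest entry of $W(\tau)$. Then $\mathrm{Loc}(\phi)$, (W1) and (W2) hold.

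Finally, build the Cartesian tree of $\mathrm{mx}$. Its root is a position of a minimum on $[0,N]$, and the subtrees are built recursively on the two sides. Let $[\mathrm{lo}(\tau),\mathrm{hi}(\tau)]$ be the interval of the subtree at $\tau$. Let $\lambda_\tau$ and $\rho_\tau$ be the children of $\tau$ where these exist. Then (W4)–(W6) hold.

Let $\mu_\tau$ be the highest node in the interval $[\tau,D(\tau)[j_\tau]]$. Its subtree contains that whole interval. The entry $v_\tau$ is still present at time $\mu_\tau$, so $v_\tau\le\mathrm{mx}(\mu_\tau)$. This is (W3), and the proof of Theorem 10 is complete. ∎
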